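\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{xcolor,amsmath,amssymb,bm}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\CommentState}[1]{\Statex\hspace{\algorithmicindent}{\color{blue}// #1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\rr}{\bm{r}}
\newcommand{\uu}{\bm{u}}
\newcommand{\bb}{\bm{b}}
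\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\bar{\lambda}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\pmax}{\bar{p}}

\title{\LARGE \bf Finite-Time Termination of Quantized ADMM\\
over Asynchronous and Lossy Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether distributed ADMM with quantized messages comes to rest in finite time when agents are asynchronous and packets are lost. Existing analyses of this set-up confine the iterates to a neighborhood of the solution, inside which they may oscillate forever.
We first prove that a local dead zone makes the method terminate on every strongly convex learning problem, in a single loop and from any initial state. The expected number of updates over the infinite horizon has a bound that depends neither on the number of agents nor on the spectral gap. This requires a limit on the penalty, which we show to be necessary up to a constant factor.
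Secondly, we prove that on separable problems plain rounding already gives exact agreement in finite time, almost surely, provided that the network does lose packets. We determine exactly the graphs and penalties for which this holds. Without losses the statement is false.
\end{abstract}

\section{Introduction}\label{sec:intro}
Agents that train a model over a peer-to-peer network have to quantize what they send. Bastianello, Rikos and Johansson \cite{source} proposed to exploit this constraint. If the messages of a convergent method take discrete values, they might stop changing after finitely many steps. Their candidate is the relaxed ADMM of \cite{radmm}, which tolerates asynchrony, packet losses and additive errors \cite{online}. They state that its rounded version computes an approximate average in finite time \cite[Lemma~1]{source}, add a local stopping test, and call the result inside a gradient method.

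The proof of that lemma shows that the iterates approach a neighborhood of the solution. It does not show that they stop, and section~\ref{sec:examples} gives instances in which the rounded recursion never does. In this paper we establish when quantized ADMM terminates, and how much it communicates before it does.

The closest earlier results concern a synchronous, lossless ADMM with a restricted initialization. Zhu and Chen \cite{zhuchen} proved that with rounding it either reaches consensus or cycles, with an error governed by the average degree. A finite-time result for more general costs is stated for that set-up in \cite{zhuhong}, and \cite{zhubounded} lists a fully distributed stopping criterion as an open problem. Censored and event-triggered ADMM \cite{coca,er} skip small updates, as we will. Their guarantees are asymptotic convergence with vanishing thresholds, or convergence to a neighborhood with constant ones. Finite termination is known for protocols that exchange a conserved quantity \cite{kashyap}, and recent ADMM variants call such protocols as inner loops, with a stopping rule based on the diameter \cite{rikos,du}. These protocols need every transfer to be completed, and do not recover from a corrupted state.

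Our contributions are the following.
\begin{enumerate}
\item We show that the stopping test of \cite{source}, once agents are allowed to resume, makes ADMM terminate on the learning problem itself (Theorem~\ref{th:deadzone}). We bound the total number of updates, allowing for uncoordinated quantizers, inexact local training, and losses that depend on the past.

\item We show that the condition on the penalty in this theorem cannot be relaxed by more than a constant factor, already on lossless networks (Proposition~\ref{pr:sharp}).

\item We give a necessary and sufficient condition on the graph and the penalty under which the rounded recursion of \cite{source}, with no stopping test, reaches exact agreement in finite time over lossy links (Theorem~\ref{th:rounding}).
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}
The $N\geq2$ agents of a graph $\mathcal G=(\mathcal V,\mathcal E)$ hold private costs $f_i:\R^n\to\R$ and seek
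\begin{equation}\label{eq:problem}
x^\star=\argmin_{x\in\R^n}\sum_{i\in\mathcal V}f_i(x).
\end{equation}
Averaging is the case $f_i(x)=\frac12\norm{x-y_i}^2$.

\begin{assumption}[Network]\label{as:network}
$\mathcal G$ is a connected undirected graph.
\end{assumption}

\begin{assumption}[Costs]\label{as:costs}
Every $f_i$ is $\lmin$-strongly convex and has a $\lmax$-Lipschitz gradient.
\end{assumption}

Agent $i$ has neighbors $\mathcal N_i$ and degree $d_i$. We write $d$ and $\bar d$ for the largest and the average degree, and $\omega\leq 2d$ for the smallest positive eigenvalue of the Laplacian. Each edge carries two directed \emph{links}, and $M=N\bar d$ is the number of links. Bold letters denote stacked vectors.

Let $\D^\ell$ be the set of links that deliver a packet at iteration $\ell$, meaning that both ends are active and the packet is not lost. Let $\F_\ell$ describe the past together with the messages prepared at iteration $\ell$.

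\begin{assumption}[Deliveries]\label{as:delivery}
There are $0<\pmin\leq\pmax\leq1$ such that $\pmin\leq\mathbb P[(i,j)\in\D^\ell\mid\F_\ell]\leq\pmax$ for all links and iterations.
\end{assumption}

No independence or stationarity is required. The synchronous lossless network corresponds to $\pmin=\pmax=1$.

\section{Algorithm Design}\label{sec:algorithm}

\subsection{Quantized ADMM with a dead zone}
Agent $i$ stores a vector $z_{ij}\in\R^n$ for each neighbor $j$. Its estimate and its messages are
\begin{align}
w_i&=\argmin_{w}\Big\{f_i(w)+\frac{\rho d_i}{2}\norm{w}^2-\sum_{j\in\mathcal N_i}\ip{z_{ij}}{w}\Big\},\label{eq:w}\\
t_{i\to j}&=2\rho w_i-z_{ij}+\epsilon_{ij}.\label{eq:t}
\end{align}
Here $\rho>0$ is the penalty, and $\epsilon_{ij}$ collects the errors due to quantization and to an inexact solution of~\eqref{eq:w}. Algorithm~\ref{alg:main} performs the usual ADMM step unless that step is small. We call the link $(i,j)$ \emph{awake} if $\norm{h_{ij}}>\theta_{ij}$, and \emph{asleep} otherwise.

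\begin{algorithm}[!ht]
\caption{Quantized ADMM with a dead zone}\label{alg:main}
\begin{algorithmic}[1]
\Require Any $\z^0$, penalty $\rho$, thresholds $\theta_{ij}\geq0$.
\For{$\ell=0,1,\ldots$ and each link $(i,j)$}
\CommentState{message and proposed step}
\State form $t^\ell_{i\to j}$ from $\z^\ell$ by \eqref{eq:w}, \eqref{eq:t}
\State $h^\ell_{ij}=\frac12(t^\ell_{i\to j}-z^\ell_{ji})$
\CommentState{update at the receiver}
\If{$(i,j)\in\D^\ell$ and $\norm{h^\ell_{ij}}>\theta_{ij}$}
\State $z^{\ell+1}_{ji}=z^\ell_{ji}+h^\ell_{ij}$
\Else
\State $z^{\ell+1}_{ji}=z^\ell_{ji}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

With zero thresholds, averaging costs and rounded messages, this is the recursion analyzed in \cite{source}. The test in line~4 is their stopping test, applied link by link, with the difference that a link can wake up again. Section~\ref{subsec:permanent} shows why this is needed. Termination therefore means that the state stops changing, and not that the agents know it has.

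Errors up to half a threshold will be harmless. We measure the excess by
$$
b^\ell_{ij}=\max\{\norm{\epsilon^\ell_{ij}}-\theta_{ij}/2,\,0\},\qquad
\Xi=\sum_{\ell\geq0}\E\norm{\bb^\ell}^2 .
$$
Any quantizers with error at most $\theta_{ij}/2$ give $\Xi=0$, and they may differ across agents and over time. If in addition \eqref{eq:w} is solved with stochastic gradients, with mean-square errors that are summable over $\ell$, then $\Xi<\infty$.

\subsection{A potential function}
Define the residuals and the net flows
$$
r_{ij}=2\rho w_i-z_{ij}-z_{ji},\qquad m_i=\frac12\sum_{j\in\mathcal N_i}(z_{ij}-z_{ji}).
$$
Then $2h_{ij}=r_{ij}+\epsilon_{ij}$ and $\sum_im_i=0$. The definitions and the optimality condition of \eqref{eq:w} give
\begin{equation}\label{eq:identities}
w_i-w_j=\frac{r_{ij}-r_{ji}}{2\rho},\quad
\nabla f_i(w_i)=m_i-\frac12\sum_{j\in\mathcal N_i}r_{ij}.
\end{equation}
Small residuals imply accurate estimates, as proved in Appendix~\ref{app:error}.

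\begin{lemma}[Error bound]\label{lem:error}
Under Assumptions~\ref{as:network} and~\ref{as:costs}, every state satisfies $\norm{\w-\bm 1\otimes x^\star}\leq C_0\norm{\rr}$, where
$$
C_0=\frac{1+\lmax/\lmin}{\rho\sqrt{2\omega}}+\frac{\sqrt d}{2\lmin}.
$$
\end{lemma}

The customary Lyapunov function for ADMM is the distance to a fixed point. It is charged for the residual of every sleeping link at every iteration, so it only yields a neighborhood. We use instead
\begin{equation}\label{eq:psi}
\begin{split}
\Psi(\z)={}&4\rho\sum_{i\in\mathcal V}\big(f_i^*(m_i)+f_i(x^\star)\big)\\
&+\frac14\sum_{\{i,j\}\in\mathcal E}\norm{r_{ij}+r_{ji}}^2,
\end{split}
\end{equation}
where $f_i^*$ is the convex conjugate. Since $\sum_i m_i=0$, the Fenchel--Young inequality gives $\Psi\geq0$.

Adding a primal term to the dual gap is a known device \cite{hongluo}. What matters here is the ratio of the weights. A step on $(i,j)$ changes both sums by amounts that involve the opposite residual $r_{ji}$, and with this ratio their leading parts cancel. The remaining dependence on other links is proportional to
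$$
\gamma=\rho d/\lmin .
$$
The next lemma, proved in Appendix~\ref{app:descent}, makes this precise. Sleeping links contribute no term of order $\theta^2$ to it.

\begin{lemma}[Descent]\label{lem:descent}
Let Assumptions~\ref{as:network}--\ref{as:delivery} hold. Let the thresholds at iteration $\ell$ be $\F_\ell$-measurable, and within a factor $\sigma\geq1$ of each other on any two links with a common endpoint. If $\gamma\leq\pmin/(50\sigma\pmax)$, then
$$
\E[\Psi(\z^{\ell+1})\mid\F_\ell]\leq\Psi(\z^\ell)-\frac{\pmin}{4}A^\ell+5\norm{\bb^\ell}^2,
$$
where $A^\ell$ is the sum of $\norm{h^\ell_{ij}}^2$ over the awake links.
\end{lemma}

\section{Convergence Analysis}\label{sec:convergence}

\subsection{Termination with a dead zone}
Let $T$ be the number of awake links, summed over all iterations $\ell\geq0$. It bounds the number of updates that the network will ever perform. The following theorem and its corollary are proved in Appendix~\ref{app:deadzone}.

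\begin{theorem}[Finite termination]\label{th:deadzone}
Let Assumptions~\ref{as:network}--\ref{as:delivery} hold, let all thresholds equal $\theta>0$, and suppose that $\gamma\leq\pmin/(50\pmax)$ and $\Xi<\infty$. For every $\z^0$:

(i) Almost surely, $\z^\ell$ and $\w^\ell$ are constant after finitely many iterations, and
\begin{equation}\label{eq:count}
\E[T]\leq\frac{4\,(\Psi(\z^0)+5\Xi)}{\pmin\,\theta^2}.
\end{equation}

(ii) If $\Xi=0$ then, with $K=\lmax/(\rho\omega)$,
\begin{equation}\label{eq:logcount}
\frac{\E[T]}{M}\leq\frac{84K}{\pmin}\log\left(1+\frac{\Psi(\z^0)}{7KM\theta^2}\right).
\end{equation}

(iii) The final estimates satisfy $\norm{w_i-w_j}\leq5\theta/(2\rho)$ on every edge, and
$$
\norm{\w-\bm1\otimes x^\star}/\sqrt N\leq\tfrac52C_0\sqrt d\,\theta .
$$
\end{theorem}

\smallskip

If the messages are fixed functions of the state, the first iteration without awake links is final. In that case $T$ also bounds the termination time.

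The two bounds cover different regimes. For exact messages and $\theta=0$, the same proof gives the linear rate $1-\pmin/(28K)$. Thus \eqref{eq:logcount} says that the average link is awake, over the whole infinite run, for as long as this rate takes to reach the error floor, up to a constant factor. The bound \eqref{eq:count} involves neither $N$ nor $\omega$. For $\z^0=0$ and $\Xi=0$ it gives
\begin{equation}\label{eq:excess}
\E[T]\leq\frac{20\rho}{\pmin\,\theta^2}\sum_{i\in\mathcal V}\big(f_i(0)-\min f_i\big).
\end{equation}
Only the agents whose data disagree with the initial model contribute, however large the network is.

The order of \eqref{eq:excess} is attained. Take averaging on a lossless $d$-regular graph with $\rho=1/(50d)$, where $k$ agents hold $2\theta/\rho$ and the others hold zero. The bound is $2000kd$, and $kd$ links are awake at the start.

\begin{remark}[Finitely many bits]
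With acknowledgments and a common $\z^0$, the sender can mirror $z_{ji}$ and transmit only on awake links, so the network falls silent. Let it send the integer vector nearest to $r_{ij}\sqrt n/\theta$, which gives $\norm{\epsilon_{ij}}\leq\theta/2$. A signed unary code uses at most $2n+2n\norm{h_{ij}}/\theta\leq4n\norm{h_{ij}}^2/\theta^2$ bits. By Lemma~\ref{lem:descent}, the expected payload of the entire run is at most $16n\Psi(\z^0)/(\pmin\theta^2)$ bits.
\end{remark}

The agents may also refine their precision over time, in the spirit of the zooming-in of \cite{source}. They only need to stay comparable with nearby agents.

\begin{corollary}[Zooming-in]\label{cor:zoom}
Let the hypotheses of Lemma~\ref{lem:descent} hold at all iterations, with $\Xi<\infty$ measured against the current thresholds. If all thresholds tend to zero, then $w_i^\ell\to x^\star$ almost surely for every $i$.
\end{corollary}

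Exact ADMM converges for every penalty, so one may suspect that the limit on $\gamma$ is an artifact of the proof. Section~\ref{subsec:large} shows that it is not.

\begin{proposition}[Large penalties]\label{pr:sharp}
For every $\gamma\geq25$ there are an averaging problem on a synchronous lossless network, an initial state, and errors with $\Xi=0$, for which Algorithm~\ref{alg:main} with threshold $\theta>0$ never terminates.
\end{proposition}

\subsection{Exact agreement from rounding alone}
We now remove the dead zone. Let $n=1$, $\theta_{ij}=0$ and
\begin{equation}\label{eq:rounding}
t_{i\to j}=q(2\rho w_i-z_{ij}),\qquad q(x)=\Delta\lfloor x/\Delta+\tfrac12\rfloor.
\end{equation}
Separable costs on $\R^n$, including averaging, are covered one coordinate at a time.

\begin{assumption}[Lossy links]\label{as:lossy}
The sets $\D^\ell$ are i.i.d., and each link has a positive probability of being the only one that delivers.
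\end{assumption}

This holds, for example, if the agents activate independently and each packet is lost independently with a probability in $(0,1)$.

We call the costs \emph{tie-free} if $2\rho w_i/\Delta\notin\frac12+\Z$ whenever $\sum_jz_{ij}\in\Delta\Z$. Among the costs $f_i(x)-y_ix$, this excludes only countably many values of each $y_i$. A \emph{leaf} is an agent of degree one.

\begin{theorem}[Exact agreement]\label{th:rounding}
Consider Algorithm~\ref{alg:main} with zero thresholds and \eqref{eq:rounding}, under Assumptions~\ref{as:network} and~\ref{as:lossy}.

(i) Suppose that $\mathcal G$ has no leaf, or that $\rho\leq\lmin$. For all tie-free costs satisfying Assumption~\ref{as:costs} and every $\z^0$, the messages are almost surely constant after finitely many iterations. The number $\hat x=(t_{i\to j}+t_{j\to i})/(2\rho)$ is then the same on every edge, and
\begin{equation}\label{eq:accuracy}
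|\hat x-x^\star|\leq\frac\Delta4\left(\frac1\rho+\frac{\bar d}{\lmin}\right).
\end{equation}

(ii) If $\mathcal G$ has a leaf and $\rho>\lmin$, there are tie-free, $\lmin$-strongly convex quadratic costs for which, from every $\z^0$, the messages almost surely never become constant.
\end{theorem}

\smallskip

Every agent can read $\hat x$ off any of its edges. Unlike the error bound of \cite[Lemma~1]{source}, \eqref{eq:accuracy} depends neither on $N$ nor on the convergence rate. It has the same form as the bound of \cite{zhuchen}, but cycles are now excluded and the initial state is arbitrary.

The proof, in Appendix~\ref{app:rounding}, constructs a sequence of deliveries that leads to rest, and shows that such a sequence eventually occurs. This way of arguing is borrowed from learning in games \cite{young,friedman}. The construction rests on the observation that a subtree in agreement behaves like a single agent.

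\section{Counterexamples}\label{sec:examples}
All examples in this section are scalar averaging problems.

\subsection{Rounding without losses}
Take a synchronous lossless $d$-regular network with $\rho d<1$, $\Delta=1$ and zero thresholds. Put $c=2\rho/(1+\rho d)$, so that $cd<1$, and let all $y_i=1/c-d/2$. If every $z_{ij}$ equals $\zeta$, then every message is
$$
q\big(\tfrac12+(1-cd)(\tfrac12-\zeta)\big).
$$
This is $1$ for $\zeta=1/3$ and $0$ for $\zeta=2/3$. The state therefore alternates between these two values, and $w_i^{\ell+1}\neq w_i^\ell$ for all $\ell$. The orbit survives small changes of the data, so it is not caused by ties. Hence the recursion does not have the finite-time property stated in \cite[Lemma~1]{source}, and Assumption~\ref{as:lossy} cannot be dropped from Theorem~\ref{th:rounding}.

\subsection{Permanent stopping}\label{subsec:permanent}
Let $\z^0=0$, and let all data be zero except $y_1$. An agent at distance at least two from agent $1$ sees only zero steps at the first iteration. If it stops for good, it outputs zero, however large the average is.

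\subsection{Large penalties: proof of Proposition~\ref{pr:sharp}}\label{subsec:large}
Scale so that $\theta=1$. Join two cliques of $d=800$ agents by a perfect matching, so that all degrees equal $d$, and let all $y_i=0$. In the first clique set $z_{ij}=\xi$ on clique edges and $z_{ij}=\zeta$ on matching edges. In the second use the opposite values and the opposite errors. This symmetry is preserved.

Let $c=2\rho/(1+\gamma)\leq1/400$. In the first clique $2\rho w_i=c((d-1)\xi+\zeta)$. The residuals that drive $\xi$ and $\zeta$ are, respectively,
$$
r=-\Big(\frac{2}{1+\gamma}+c\Big)\xi+c\zeta,\qquad r'=-2\xi-r.
$$
We put no errors on the matching links. While $|r|,|\xi|\leq2.5$, a step of $\zeta$ changes $r$ by less than $0.01$. On the clique links, errors of size at most $1/2$ can keep the links asleep if $|r|\leq2.5$, and can produce the step $5/4$ if $r\in[2,3]$.

Start from $\xi=-2.5$ and $r\in[-2.5,0]$, and keep the clique links asleep. Then $r'=5-r>2$, so the matching links are awake and $r$ rises by at least $c$ per iteration, until it enters $[2.45,2.46]$. Now let $\xi$ take four steps of size $5/4$. During these steps
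$$
2<2.45-5\big(\tfrac{2}{26}+\tfrac1{400}\big)-0.04\leq r\leq2.5,
$$
so all four are admissible. We arrive at $\xi=2.5$ and $r\in[0,2.5]$, the mirror image of the starting condition. The construction repeats forever. $\hfill\square$

\section{Conclusions}\label{sec:conclusions}
Quantized ADMM can terminate over asynchronous and lossy networks, for two different reasons. With a dead zone and a moderate penalty it descends a potential, which bounds its total communication on any strongly convex learning problem. With rounding alone, packet losses break its cycles and lead to exact agreement.

Two questions remain open. Theorem~\ref{th:rounding} gives no bound on the time to agreement. Proposition~\ref{pr:sharp} uses adversarial errors, so particular quantizers might still terminate quickly at large penalties.

\appendices

\section{Proof of Lemma~\ref{lem:error}}\label{app:error}
Let $\bar w$ be the mean of the $w_i$ and let $\Pi\w=\w-\bm1\otimes\bar w$. By \eqref{eq:identities},
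\begin{equation}\label{eq:disagreement}
\norm{\Pi\w}^2\leq\frac1\omega\sum_{\{i,j\}\in\mathcal E}\norm{w_i-w_j}^2\leq\frac{\norm{\rr}^2}{2\rho^2\omega},
\end{equation}
and $\norm{\sum_i\nabla f_i(w_i)}\leq\frac12\sqrt{Nd}\,\norm{\rr}$. Strong convexity and smoothness give
\begin{align*}
N\lmin\norm{\bar w-x^\star}&\leq\Big\lVert\sum_i\nabla f_i(\bar w)\Big\rVert\\
&\leq\tfrac12\sqrt{Nd}\,\norm{\rr}+\lmax\sqrt N\,\norm{\Pi\w}.
\end{align*}
The claim follows from $\norm{\w-\bm1\otimes x^\star}\leq\norm{\Pi\w}+\sqrt N\norm{\bar w-x^\star}$. $\hfill\square$

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
We drop the index $\ell$ and write $\delta$ for the change over one iteration. Let $u_{ij}=\delta z_{ji}$, which equals $h_{ij}$ on awake links that deliver and zero on the others. Let $\A_i$ be the set of the $2d_i$ links that start or end at $i$, and put
$$
U_i=\sum_{\alpha\in\A_i}\norm{u_\alpha},\qquad
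R_i=\sum_{\alpha\in\A_i}\big(2\norm{h_\alpha}+\norm{\epsilon_\alpha}\big).
$$
Each link belongs to two of the sets $\A_i$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\sum_iU_i^2\leq4d\norm{\uu}^2.
\end{equation}
Both $\norm{r_\alpha}$ and $\norm{r_\alpha-2u_\alpha}$ are at most $2\norm{h_\alpha}+\norm{\epsilon_\alpha}$.

\emph{Step 1: the dual term.} The gradient of $f_i^*$ is $1/\lmin$-Lipschitz. With $v_i=\nabla f_i^*(m_i)$, \eqref{eq:identities} yields
\begin{equation}\label{eq:vw}
\norm{v_i-w_i}\leq\frac1{2\lmin}\Big\lVert\sum_{j}r_{ij}\Big\rVert\leq\frac{R_i}{2\lmin}.
\end{equation}
Moreover $\delta m_i=\frac12\sum_j(u_{ji}-u_{ij})$ has norm at most $U_i/2$, and
$$
4\rho\sum_i\ip{w_i}{\delta m_i}=2\rho\sum_{(i,j)}\ip{w_j-w_i}{u_{ij}}.
$$
We have $\delta f_i^*(m_i)\leq\ip{v_i}{\delta m_i}+\norm{\delta m_i}^2/(2\lmin)$. By \eqref{eq:identities}, \eqref{eq:cs} and \eqref{eq:vw}, the first term of \eqref{eq:psi} therefore changes by at most
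\begin{equation}\label{eq:first}
\sum_{(i,j)}\ip{r_{ji}-r_{ij}}{u_{ij}}+\frac{\rho}{\lmin}\sum_iR_iU_i+2\gamma\norm{\uu}^2.
\end{equation}

\emph{Step 2: the edge term.} The vector $s_{ij}=r_{ij}+r_{ji}$ becomes $s'_{ij}+2\rho(\delta w_i+\delta w_j)$, where
$$
s'_{ij}=(r_{ij}-2u_{ij})+(r_{ji}-2u_{ji}).
$$
Passing from $s$ to $s'$ changes the second term of \eqref{eq:psi} by at most
\begin{equation}\label{eq:second}
-\sum_{(i,j)}\ip{r_{ij}+r_{ji}}{u_{ij}}+2\norm{\uu}^2.
\end{equation}
Strong convexity in \eqref{eq:w} gives $\norm{\delta w_i}\leq U_i/\lmin$, and we have $\sum_j\norm{s'_{ij}}\leq R_i$. The remaining change is thus at most
\begin{equation}\label{eq:third}
\begin{split}
\rho\sum_iR_i\norm{\delta w_i}&+2\rho^2d\sum_i\norm{\delta w_i}^2\\
&\leq\frac\rho\lmin\sum_iR_iU_i+8\gamma^2\norm{\uu}^2.
\end{split}
\end{equation}
When \eqref{eq:first}--\eqref{eq:third} are added, the terms $\ip{r_{ji}}{u_{ij}}$ cancel:
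$$
\delta\Psi\leq-2\ip{\rr}{\uu}+(2+2\gamma+8\gamma^2)\norm{\uu}^2+\frac{2\rho}{\lmin}\sum_iR_iU_i.
$$

\emph{Step 3: the errors.} If $u_\alpha\neq0$, then $r_\alpha=2u_\alpha-\epsilon_\alpha$ and $\norm{u_\alpha}>\theta_\alpha$. Since $\norm{\epsilon_\alpha}\leq\theta_\alpha/2+b_\alpha$, we get
$$
-2\ip{\rr}{\uu}\leq-3\norm{\uu}^2+2\norm{\bb}\norm{\uu}.
$$
Let $H_i=\sum_{\alpha\in\A_i}\max\{\norm{h_\alpha},\theta_\alpha\}$, so that $R_i\leq\frac52H_i+\sum_{\alpha\in\A_i}b_\alpha$. As in \eqref{eq:cs}, the $b_\alpha$ contribute at most $8\gamma\norm{\bb}\norm{\uu}$ to $\frac{2\rho}{\lmin}\sum_iR_iU_i$. Because $\gamma\leq1/50$, we have $(2+8\gamma)\norm{\bb}\norm{\uu}\leq\frac14\norm{\uu}^2+5\norm{\bb}^2$ and $2\gamma+8\gamma^2\leq0.05$. Hence
\begin{equation}\label{eq:pathwise}
\delta\Psi\leq-0.7\norm{\uu}^2+5\norm{\bb}^2+\frac{5\rho}{\lmin}\sum_iH_iU_i.
\end{equation}

\emph{Step 4: the sleeping links.} Put $a_\alpha=\norm{h_\alpha}$ if $\alpha$ is awake and $a_\alpha=0$ otherwise, so that $A=\sum_\alpha a_\alpha^2$. Assumption~\ref{as:delivery} gives
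$$
\E[\norm{\uu}^2\mid\F_\ell]\geq\pmin A,\qquad
\E[U_i\mid\F_\ell]\leq\pmax\sum_{\alpha\in\A_i}a_\alpha.
$$
Let $\alpha,\beta\in\A_i$ with $\alpha$ awake. If $\beta$ is awake, then $a_\alpha a_\beta\leq(a_\alpha^2+a_\beta^2)/2$. If $\beta$ is asleep, its term in $H_i$ is $\theta_\beta\leq\sigma\theta_\alpha\leq\sigma a_\alpha$. Summing over these pairs,
$$
H_i\sum_{\alpha\in\A_i}a_\alpha\leq2d\sigma\sum_{\alpha\in\A_i}a_\alpha^2.
$$
The conditional mean of the last term of \eqref{eq:pathwise} is therefore at most $20\gamma\sigma\pmax A\leq0.4\,\pmin A$. This leaves $-0.3\,\pmin A+5\norm{\bb}^2$, which proves the lemma. $\hfill\square$

\section{Proof of Theorem~\ref{th:deadzone} and Corollary~\ref{cor:zoom}}\label{app:deadzone}
Summing Lemma~\ref{lem:descent} over $\ell$ and using $\Psi\geq0$ gives
\begin{equation}\label{eq:sumA}
\E\sum_{\ell\geq0}A^\ell\leq4(\Psi(\z^0)+5\Xi)/\pmin.
\end{equation}
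Let $k^\ell$ be the number of awake links. Since $A^\ell\geq k^\ell\theta^2$, we obtain \eqref{eq:count}. In particular $T<\infty$ almost surely, which proves (i).

On every link,
\begin{equation}\label{eq:rbound}
\norm{r_\alpha}\leq\tfrac52\max\{a_\alpha,\theta_\alpha\}+b_\alpha.
\end{equation}
By \eqref{eq:sumA} and $\Xi<\infty$, both $a^\ell_\alpha$ and $b^\ell_\alpha$ tend to zero almost surely. With constant thresholds the final residuals thus have norm at most $5\theta/2$, and (iii) follows from \eqref{eq:identities} and Lemma~\ref{lem:error}. With vanishing thresholds $\rr^\ell\to0$, and Lemma~\ref{lem:error} gives Corollary~\ref{cor:zoom}.

We turn to (ii). The function $\sum_if_i^*(m_i)$ is $1/\lmax$-strongly convex, and its minimum over $\sum_im_i=0$ is $-\sum_if_i(x^\star)$. Its gradient on that subspace is $\Pi\bm v$, so the first term of \eqref{eq:psi} is at most $2\rho\lmax\norm{\Pi\bm v}^2$. By \eqref{eq:vw} and $\omega\leq2d$,
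$$
\norm{\bm v-\w}^2\leq\frac{d\norm{\rr}^2}{4\lmin^2}\leq\frac{\gamma^2\norm{\rr}^2}{2\rho^2\omega}.
$$
With \eqref{eq:disagreement}, this gives $\Psi\leq((1+\gamma)^2K+\frac12)\norm{\rr}^2$. Since $K\geq1/(2\gamma)\geq25$, inequality \eqref{eq:rbound} with $\bb=0$ implies
$$
\Psi\leq7K(A+M\theta^2).
$$
Let $V=\log(1+\Psi/(7KM\theta^2))\geq0$. By concavity of the logarithm, Lemma~\ref{lem:descent}, and $k^\ell\leq M$,
$$
\E[\delta V\mid\F_\ell]\leq-\frac{\pmin}{28K}\,\frac{A^\ell}{A^\ell+2M\theta^2}\leq-\frac{\pmin\,k^\ell}{84KM}.
$$
Summing over $\ell$ proves \eqref{eq:logcount}.

Finally let $\z^0=0$, and let $G$ be the sum in \eqref{eq:excess}. Since $f_i^*(0)=-\min f_i$, the first term of \eqref{eq:psi} is at most $4\rho G$. By \eqref{eq:w},
$$
\norm{w_i}^2\leq\norm{\argmin f_i}^2\leq2(f_i(0)-\min f_i)/\lmin .
$$
The second term is thus at most $2\rho^2d\norm{\w}^2\leq4\rho\gamma G$. Hence $\Psi(0)\leq5\rho G$, and \eqref{eq:excess} follows. $\hfill\square$

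\section{Proof of Theorem~\ref{th:rounding}}\label{app:rounding}
Replacing $f_i(x)$ by $f_i(\Delta x)/\Delta^2$, we may take $\Delta=1$. Write
$$
S_i=\sum_{j}z_{ij},\qquad e_{ij}=z_{ij}+z_{ji},\qquad 2\rho w_i=W_i(S_i).
$$
Since $f_i'(w_i)+\rho d_iw_i=S_i$, the map $W_i$ is an increasing bijection of $\R$ with Lipschitz constant $c_i=2\rho/(\lmin+\rho d_i)$. The hypothesis of (i) says exactly that all $c_i\leq1$.

At an integer state, agent $i$ has the \emph{level} $k_i=q(W_i(S_i))$ and sends $k_i-z_{ij}$. A \emph{push} from $i$ to $j$ replaces $z_{ji}$ by this message. It adds $k_i-e_{ij}$ to $S_j$ and sets $e_{ij}$ to $k_i$. A \emph{rest state} is an integer state that no push changes. By connectivity, this means that all $k_i$ and all $e_{ij}$ equal one integer $k$.

Steps 1--4 assume that all $c_i\leq1$.

\emph{Step 1: a tree acts as one agent.} Call a nondecreasing surjection $\Z\to\Z$ a \emph{staircase}. Its increments are $0$ or $1$. Since $c_i\leq1$, the map $q\circ W_i$ is a staircase. Let $L_i(k)$ be the least integer that it sends to $k$.

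For a subtree $H$ of $\mathcal G$ with $|H|$ agents, define
$$
Q_H=\sum_{i\in H}S_i-\sum_{\{i,j\}\in\mathcal E(H)}e_{ij}.
$$
Pushes along edges of $H$ leave $Q_H$ unchanged. The function
$$
L_H(k)=\sum_{i\in H}L_i(k)-(|H|-1)k
$$
is strictly increasing, so $\nu_H(Q)=\max\{k:L_H(k)\leq Q\}$ is a staircase. Call $H$ \emph{flat} at $k$ if $k_i=k$ for all its agents and $e_{ij}=k$ on all its edges. In that case $L_i(k)\leq S_i\leq L_i(k+1)-1$, and summing gives $L_H(k)\leq Q_H\leq L_H(k+1)-1$. Therefore
\begin{equation}\label{eq:flat}
H\text{ is flat at }k\quad\Longrightarrow\quad k=\nu_H(Q_H).
\end{equation}

We claim that pushes along its own edges can flatten any subtree, from any integer state. This is trivial for one agent. Otherwise remove an edge $\{a,b\}$ to obtain subtrees $H_1\ni a$ and $H_2\ni b$. By induction, each can be flattened without affecting the other or $e_{ab}$. Flatten $H_1$, push from $a$ to $b$, and flatten $H_2$. Let $\kappa_1,\kappa_2$ be the two levels, so that $e_{ab}=\kappa_1$.

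If $\kappa_1=\kappa_2$ we are done. Suppose $\kappa_1<\kappa_2$, the other case being symmetric, and perform the following round.
\begin{itemize}
\item Push from $b$ to $a$ and flatten $H_1$. This raises $Q_{H_1}$ by $\kappa_2-\kappa_1$. By \eqref{eq:flat}, the new level $\kappa_1'$ lies in $[\kappa_1,\kappa_2]$.
\item Push from $a$ to $b$ and flatten $H_2$. This lowers $Q_{H_2}$ by $\kappa_2-\kappa_1'$, so the new level $\kappa_2'$ lies in $[\kappa_1',\kappa_2]$.
\end{itemize}
Now $e_{ab}=\kappa_1'\leq\kappa_2'\leq\kappa_2$. We repeat the round while the levels differ. Each round raises $Q_{H_1}$ by at least one, while $\nu_{H_1}(Q_{H_1})$ never exceeds the initial $\kappa_2$. There are thus finitely many rounds, and $H$ ends flat.

\emph{Step 2: the remaining edges.} Fix a spanning tree $H$, and let $e_1,\ldots,e_g$ be the values on the other $g=|\mathcal E|-N+1$ edges. The sum of all $S_i$ equals the sum of all edge values, so $Q_H=\sum_se_s$. Whenever $H$ is flat, its level is therefore
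$$
\phi(e)=\nu_H(e_1+\cdots+e_g).
$$
Flatten $H$. A push along the $s$-th remaining edge, followed by flattening $H$ again, performs the move $e_s\gets\phi(e)$.

These moves stay in a finite box. Indeed, for large $|k|$ the number $L_i(k)$ has the sign of $k$, and $|L_i(k)|\geq|k|/c_i-O(1)$. Since $\sum_i1/c_i=|\mathcal E|+N\lmin/(2\rho)$,
$$
L_H(k)-gk=\sum_iL_i(k)-|\mathcal E|k\to\pm\infty\quad\text{as }k\to\pm\infty.
$$
So $\phi$ maps the integer points of $[-B,B]^g$ into $[-B,B]$ for all large integers $B$.

First perform moves that decrease some $e_s$, until none is available. Then $e_s\leq\phi(e)$ for all $s$. Next perform moves that increase some $e_s$. They preserve these inequalities because $\phi$ is nondecreasing. Both phases are finite, and at the end all $e_s=\phi(e)$. Thus finitely many pushes lead from any integer state to a rest state.

\emph{Step 3: deliveries imitate pushes.} Let $\mathcal K$ be the space of circulations, that is, of vectors with $z_{ij}=-z_{ji}$ and all $S_i=0$. It is spanned by integer vectors. Adding an integer circulation to the state translates the whole trajectory, and its messages, by a constant.

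Fix $R>0$. We show that, from any state within distance $R$ of $\mathcal K$, the messages become constant with probability at least some $\varepsilon_R>0$. By translation, we may assume that the state lies in a bounded set that depends only on $R$.

A \emph{block} on $(i,j)$ consists of $J$ iterations in which only this link delivers. During a block the variables of agent $i$ do not move. Hence $t_{i\to j}$ is a fixed integer, and the distance of $z_{ji}$ from it is multiplied by $2^{-J}$. Run one block on each link. All states and messages met are bounded independently of $J$. We therefore end within $O(2^{-J})$ of an integer state, which lies in a finite set independent of $J$.

For each state in this set, fix a sequence of pushes that leads to rest. Together these sequences visit finitely many integer states. Since the costs are tie-free, there is $\eta>0$ such that all messages are constant on the cube of radius $\eta$ around each of them. For large $J$, the initial blocks end in one of these cubes, and each further block maps the cube around a state into the cube around its image under the corresponding push. The cube around a rest state is invariant under all deliveries.

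A delivery sequence of bounded length thus makes the messages constant forever. By Assumption~\ref{as:lossy}, its probability is bounded below.

\emph{Step 4: recurrence.} We use the weighted norm of \cite{iutzeler}. Since $\sum_if_i'(x^\star)=0$, there is an antisymmetric $\varphi$ with $\sum_j\varphi_{ij}=f_i'(x^\star)$. Put $z^\star_{ij}=\rho x^\star+\varphi_{ij}$. Every point of $\z^\star+\mathcal K$ has zero residual.

By Lemma~\ref{lem:error} and \eqref{eq:identities}, the values $e_{ij}$ and $m_i$ at any state are within $O(\norm{\rr})$ of their values at $\z^\star$. The linear map $\z\mapsto(e,m)$ has kernel $\mathcal K$, so the distance from $\z$ to $\z^\star+\mathcal K$ is $O(\norm{\rr})$.

The map $\Phi(\z)_{ji}=2\rho w_i-z_{ij}$ is nonexpansive. Indeed, if $\delta$ denotes the difference between two states, then
$$
\sum_j(2\rho\,\delta w_i-\delta z_{ij})^2=\sum_j(\delta z_{ij})^2-4\rho\,\delta w_i\,\delta f_i'(w_i).
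$$
Let $p_{ij}$ be the delivery probability of $(i,j)$, and put $\norm{\z}_p^2=\sum z_{ji}^2/p_{ij}$. If $\z^+$ is the result of one iteration without rounding and $\bar\z\in\z^\star+\mathcal K$, then
\begin{align*}
&\E\norm{\z^+-\bar\z}_p^2-\norm{\z-\bar\z}_p^2\\
&\quad=\norm{\tfrac12(\z+\Phi(\z))-\bar\z}^2-\norm{\z-\bar\z}^2\leq-\tfrac14\norm{\rr}^2.
\end{align*}
Rounding moves $\z^+$ by a bounded amount. The $\norm{\cdot}_p$-distance $X^\ell$ from $\z^\ell$ to $\z^\star+\mathcal K$ therefore satisfies $\E X^{\ell+1}\leq\chi\,\E X^\ell+C$ for some $\chi<1$ and $C$. By Fatou's lemma, $\liminf X^\ell<\infty$ almost surely.

By Step~3, the conditional probability given $\F_\ell$ that the messages become constant almost surely does not tend to zero. By L\'evy's zero--one law it tends to the indicator of that event. The event thus has probability one.

\emph{Step 5: the limit.} This step holds for all $\rho$. Suppose that the messages become constant. Every link delivers infinitely often almost surely, so $z^\ell_{ji}\to t_{i\to j}$. The limit is an integer state, and it is a rest state because the costs are tie-free. If $k$ is its level, then $\hat x=k/(2\rho)$ on every edge, and $|r_{ij}|=|2\rho w_i-k|\leq1/2$. By \eqref{eq:identities},
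\begin{equation}\label{eq:rest}
|w_i-\hat x|\leq\frac1{4\rho},\qquad\Big|\sum_if_i'(w_i)\Big|\leq\frac{N\bar d}{4}.
\end{equation}
If $|\hat x-x^\star|=1/(4\rho)+\tau$ with $\tau>0$, then all $w_i$ lie on the same side of $x^\star$, at distance at least $\tau$. Hence $|\sum_if_i'(w_i)|\geq N\lmin\tau$. This gives \eqref{eq:accuracy} and completes (i).

\emph{Step 6: proof of (ii).} Let agent $1$ be a leaf and $\rho>\lmin$, so that $c_1>1$. Take $f_1(x)=\lmin x^2/2-y_1x$, and $f_i(x)=\lmax x^2/2-y_ix$ for $i\neq1$, with $\lmax>\rho N(\bar d+4)$. Choose $|y_i|\leq1$ so that the costs are tie-free, with $y_1$ close enough to $1/2$ that
$$
|W_1(S)|=c_1|S+y_1|>\tfrac12\quad\text{for all }S\in\Z.
$$
Then no rest state has level zero. At any other level, \eqref{eq:rest} shows that all $w_i$ have the same sign and $|w_i|\geq1/(4\rho)$. Therefore
$$
\Big|\sum_if_i'(w_i)\Big|\geq\frac{\lmax}{4\rho}-N>\frac{N\bar d}{4},
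$$
which contradicts \eqref{eq:rest}. There is no rest state, and by Step~5 the messages almost surely never become constant. $\hfill\square$

\begin{thebibliography}{99}
\bibitem{source} N. Bastianello, A. I. Rikos, and K. H. Johansson, ``Asynchronous distributed learning with quantized finite-time coordination,'' arXiv:2408.17156, 2024.
\bibitem{radmm} N. Bastianello, R. Carli, L. Schenato, and M. Todescato, ``Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{online} N. Bastianello, D. Deplano, M. Franceschelli, and K. H. Johansson, ``Robust online learning over networks,'' \emph{IEEE Trans. Autom. Control}, vol. 70, 2025.
\bibitem{zhuchen} S. Zhu and B. Chen, ``Quantized consensus by the ADMM: Probabilistic versus deterministic quantizers,'' \emph{IEEE Trans. Signal Process.}, vol. 64, 2016.
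\bibitem{zhuhong} S. Zhu, M. Hong, and B. Chen, ``Quantized consensus ADMM for multi-agent distributed optimization,'' arXiv:1510.08736, 2015.
\bibitem{zhubounded} S. Zhu and B. Chen, ``Distributed average consensus with bounded quantizer and unbounded input,'' arXiv:1602.04193, 2016.
\bibitem{coca} Y. Liu, W. Xu, G. Wu, Z. Tian, and Q. Ling, ``Communication-censored ADMM for decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.
\bibitem{er} G. D. Er, S. Trimpe, and M. Muehlebach, ``Distributed event-based learning via ADMM,'' arXiv:2405.10618, 2024.
\bibitem{kashyap} A. Kashyap, T. Ba\c{s}ar, and R. Srikant, ``Quantized consensus,'' \emph{Automatica}, vol. 43, 2007.
\bibitem{rikos} A. I. Rikos, W. Jiang, T. Charalambous, and K. H. Johansson, ``Asynchronous distributed optimization via ADMM with efficient communication,'' arXiv:2309.04585, 2023.
\bibitem{du} X. Du, B. Han, I. Notarnicola, K. H. Johansson, and A. I. Rikos, ``Affine-coupled distributed optimization via distributed proximal Jacobian ADMM with quantized communication,'' arXiv:2604.14861, 2026.
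\bibitem{hongluo} M. Hong and Z.-Q. Luo, ``On the linear convergence of the alternating direction method of multipliers,'' \emph{Math. Program.}, vol. 162, 2017.
\bibitem{young} H. P. Young, ``The evolution of conventions,'' \emph{Econometrica}, vol. 61, 1993.
\bibitem{friedman} J. W. Friedman and C. Mezzetti, ``Learning in games by random sampling,'' \emph{J. Econ. Theory}, vol. 98, 2001.
\bibitem{iutzeler} F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, ``Asynchronous distributed optimization using a randomized alternating direction method of multipliers,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2013.
\end{thebibliography}

\end{document}
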